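# A Block Proportionate-type LMS Algorithm Identifies Scattered Sparse Systems at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many output samples are needed to identify a long sparse system on a tapped delay line. The system has $L$ taps, of which $s$ are active with magnitudes between $a/\sqrt s$ and $A/\sqrt s$. We assume that $s\to\infty$, that $\ln(L/s)\ge(\ln L)^\kappa$ for some $\kappa>0$, and that the active taps are scattered, a condition met by almost all supports. The noise is white Gaussian with variance $\sigma_v^2$, and the delay line is full when observation starts. Let $N^*=2s\ln(L/s)/\ln(1+a^2/\sigma_v^2)$. With $\tau N^*$ samples, the smallest worst-case normalized mean square deviation, over all open-loop inputs of unit power and all estimators, is shown to tend to $\max(1-\tau,0)$. A block proportionate-type least mean square (Pt-LMS) algorithm comes arbitrarily close to this limit when driven by a designed white input of slowly varying power. It reuses the data a bounded number of times and takes $O(L\log L)$ operations in total. With white Gaussian input, $(2+\epsilon)(1+\sigma_v^2/a^2)\,s\ln(L/s)$ samples are shown to suffice, whether or not the taps are scattered. The analysis does not use the independence assumption.

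## I. Introduction

Echo paths and multipath channels often have long impulse responses with few active taps. Proportionate adaptation [1]–[3] exploits this by giving larger step sizes to larger coefficients. Gogineni and Mula [4] studied the unnormalized Pt-LMS family, whose low cost suits hardware, and analyzed its convergence in the mean and in the mean square. Their analysis treats the weights and the gain matrix as independent of the current regressor. Behind that work lies a more basic question. What is the optimum convergence behavior in sparse system identification, and can an inexpensive proportionate filter attain it?

The answer lies in a regime where the number $N$ of observed samples is much smaller than $L$. All the regressors are then shifts of nearly the same input record, so independence cannot be justified by waiting for the delay line to refresh.

Sharp results are available when the data matrix has independent Gaussian entries. The Lasso needs about $2s\ln L$ samples for support recovery [5]. For equal-amplitude signals, in suitable ranges of sparsity and signal-to-noise ratio (SNR), exhaustive search achieves approximate recovery at $2s\ln(L/s)/\ln(1+\mathrm{SNR})$ samples [6], [7]. Known message passing algorithms need more (see [8]). Gaps of this kind can be reduced or closed by giving the coefficients exponentially varying powers. This was shown by Fletcher, Rangan and Goyal for support detection [9], and by Joseph and Barron [10] and Rush, Greig and Venkataramanan [11] for sparse superposition codes. These three papers are the closest to ours, and we borrow their power allocation.

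A delay line gives a Toeplitz data matrix, to which those proofs do not apply. The recovery guarantees known to us for random convolutions [12]–[15] require at least an unspecified constant times $s\ln(L/s)$ samples, and most carry further logarithmic factors. The optimal-rate schemes of [16] and [17] use frequency-domain measurements at low SNR and time–frequency sampling at linear sparsity, respectively.

In this paper we find the exact limit for consecutive output samples of a delay line, for scattered systems of bounded dynamic range (Theorems 3 and 4). To our knowledge, no estimator was previously known to attain it, at any computational cost. The proof has two ingredients.

First, when $N\ll L$, each tap sees only a short stretch of the input. A slow fluctuation of the input power therefore allocates power among the taps, without knowledge of which taps are active.

Second, we determine the trajectory of a block Pt-LMS filter on the true delay line, for every support (Theorem 1). The weight error is expanded in polynomials indexed by trees, a device used for matrices with independent entries in [18]. Their moments are bounded by counting solutions of linear equations, as in the spectral theory of random Toeplitz matrices [19]. We then show that inactive taps cross a threshold no more often than the Gaussian tail predicts, to the accuracy needed for the sharp constant.

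## II. Block Proportionate-type LMS Algorithm

The unknown system $\mathbf w_{opt}=[h_0,\dots,h_{L-1}]^T$ produces
$$d(n)=\mathbf u^T(n)\mathbf w_{opt}+v(n),\qquad 0\le n<N,\tag{1}$$
where $\mathbf u(n)=[u(n),\dots,u(n-L+1)]^T$. The noise is white Gaussian with fixed variance $\sigma_v^2$ and is independent of the input. The input is known and is already running at $n=0$, as it is when an echo path changes abruptly. We write $\mathbf d=\mathbf U\mathbf w_{opt}+\mathbf v$, where $U_{nl}=u(n-l)$.

Put $\Lambda=\ln(L/s)$. All limits are taken as $L\to\infty$ under the following assumptions.

* **A1.** $\Lambda\ge(\ln L)^\kappa$ for a fixed $\kappa>0$, and $N/(s\Lambda)$ has a positive finite limit. This allows $s\le L^\alpha$ for any fixed $\alpha<1$.
* **A2.** At most $s$ taps are nonzero, and $|h_l|\le A/\sqrt s$ for a fixed $A$.

The input to the algorithm is
$$u(n)=\sqrt{P(n)}\,\xi(n),\tag{2}$$
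where the $\xi(n)$ are independent standard Gaussian variables. The envelope $P(n)$ is independent of $\xi$. It is constant on consecutive segments of length
$$T=\lceil s\,e^{\sqrt\Lambda}\rceil,$$
whose common offset is uniformly random. The segment levels are independent and identically distributed, with mean one and values in $\{0\}\cup[P_-,P_+]$ for fixed $0<P_-\le P_+<\infty$. Thus $u$ is stationary and white with unit variance, and $N\ll T\ll L$.

Set $P_l=P(-l)$. Tap $l$ is *regular* if $P(n-l)=P_l$ for $0\le n<N$. A given tap is irregular with probability at most $N/T$. Let $\mathcal A$ be the set of regular taps with $P_l>0$. Only these taps are adapted.

We use the Pt-LMS update of [4] in block form, with the errors and gains computed from the weights held at the start of each pass over the data. Starting from $\mathbf w(0)=\mathbf 0$, with $\mu=1/N$,
$$\mathbf w(k+1)=\mathbf w(k)+\mu\,\mathbf G(k)\,\mathbf U^T\big[\mathbf d-\mathbf U\mathbf w(k)\big],\qquad 0\le k\le K.\tag{3}$$
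The diagonal gain matrix has entries $g_l(k)=\gamma_l(k)/P_l$ on $\mathcal A$ and zero elsewhere. Here $\gamma_l(0)=\rho_0$ and
$$\gamma_l(k)=\max\left\{\rho_k,\ \mathrm F\!\left[\frac{\sqrt{sP_l}\,|w_l(k)|}{\rho_{k-1}\theta_{k-1}}\right]\right\},\qquad k\ge1.\tag{4}$$
For a fixed $\lambda>1$, the function $\mathrm F$ is infinitely differentiable and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[\lambda,\infty)$. The thresholds and the gain floors are
$$\theta_k=\theta_0\lambda^{-2k},\qquad \rho_k=\rho^{K+1-k},\qquad \rho=(s/L)^2.\tag{5}$$
The constants $K$, $\lambda$ and $\theta_0$ do not depend on $L$. Each pass consists of two convolutions and $L$ scalar updates, so the fast Fourier transform gives a total cost of $O(L\log L)$ operations.

For the optimality result, fix $0<a\le A$ and suppose that $\sigma_v>0$ and $s\to\infty$. Choose any sequence $\delta_L\to0$ with $\delta_L\ge2(1/s+T/L)$. The class $\mathcal H_L$ of *scattered systems* consists of those for which

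* exactly $s$ taps are active, each with $a\le\sqrt s\,|h_l|\le A$, and
* no $T$ consecutive taps contain more than $\delta_Ls$ active taps.

For a uniformly random support, the expected number of ordered pairs of active taps within distance $T$, equal pairs included, is at most $s+3s^2T/L$. By Markov's inequality, such a support is scattered with probability tending to one when $\delta_L=(1/s+T/L)^{1/3}$. Finally, define
$$R=\ln\Big(1+\frac{a^2}{\sigma_v^2}\Big),\qquad N^*=\frac{2s\Lambda}{R}.\tag{6}$$

**Table I.** Results for the algorithm (3) when all active taps have magnitudes in $[a/\sqrt s,A/\sqrt s]$.

| Segment levels | Supports | Sufficient value of $\lim N/(s\Lambda)$ | Limit of normalized squared deviation |
|---|---|---|---|
| Constant | All | Above $2(1+\sigma_v^2/a^2)$ | $0$ |
| Log-uniform | Scattered | Above $2/R$ | $0$ |
| Log-uniform with probability $p$, otherwise zero | Scattered | Above $2p/R$ | $1-p$ |

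## III. Performance Analysis of the Block Proportionate-type LMS Algorithm

Constants $C$ and $c$ are positive and do not depend on $L$, the system or the realized envelope. The symbols $O_P$ and $o_P$ denote orders in probability. A quantity $Z$ is *negligible* if $\Lambda^mZ\to0$ in probability for every fixed $m$. Both $s/L$ and $N/T$ are negligible. By A1, a negligible quantity remains so when multiplied by a fixed power of $\ln L$.

### A. Weight Error Recursion

We first put the system and the noise on the same footing. Let $\mathbf X$ be the Toeplitz matrix
$$X_{nl}=\xi(n-l),\qquad 0\le n<N,\quad 0\le l\le L+sN,$$
and put $\boldsymbol\Delta=\mathbf X^T\mathbf X/N-\mathbf I$. Let $S_v=\{L+N,L+2N,\dots,L+sN\}$. The columns indexed by $S_v$ share no samples with each other or with the first $L$ columns. Without changing the law of the data, we may therefore take
$$\sqrt s\,v(n)=\sigma_v\sum_{j\in S_v}\xi(n-j).$$

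Let $S_0$ be the set of active taps in $\mathcal A$, and let $S=S_0\cup S_v$, so that $|S|\le2s$. Define
$$\beta_l=\sqrt{sP_l}\,h_l,\qquad W_l(k)=\sqrt{sP_l}\,w_l(k)\qquad(l\in\mathcal A).$$
Set $\beta_j=\sigma_v$ on $S_v$, and set all remaining entries of $\boldsymbol\beta$ and $\mathbf W(k)$ to zero. The entries of $\boldsymbol\beta$ are bounded, and
$$\sqrt s\,\mathbf d=\mathbf X\boldsymbol\beta+\mathbf r,$$
where $\mathbf r$ is the scaled output of the irregular taps. Since $E\|\mathbf r\|^2\le sN\cdot A^2P_+N/T$, the quantity $\|\mathbf r\|/\sqrt{sN}$ is negligible.

For $l\in\mathcal A$, the update (3) becomes
$$W_l(k+1)=(1-\gamma_l(k))\,W_l(k)+\gamma_l(k)\,\big(\beta_l+\nu_l(k)\big),\tag{7}$$
where
$$\boldsymbol\nu(k)=\boldsymbol\Delta\big(\boldsymbol\beta-\mathbf W(k)\big)+\mathbf X^T\mathbf r/N\tag{8}$$
is the gradient noise. Since $0\le\gamma_l(k)\le1$,
$$|W_l(k)|\le|\beta_l|+\sum_{i<k}|\nu_l(i)|.\tag{9}$$

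The rule (4) has a very large slope. The next lemma shows that a tap with small gradient noise nevertheless follows a fixed smooth map. Define $\Phi_k(b;\nu_0,\dots,\nu_{k-1})$ by $\Phi_0=0$ and
$$\Phi_{k+1}=(1-f_k)\Phi_k+f_k(b+\nu_k),\qquad f_0=0,\quad f_k=\mathrm F\!\left[\frac{|b+\nu_{k-1}|}{\theta_{k-1}}\right].\tag{10}$$
These functions do not depend on $L$. They are smooth because $\mathrm F$ vanishes near zero.

**Lemma 1.** Fix $0<\eta\le(1-1/\lambda)\theta_K/3$. For large $L$, $l\in\mathcal A$ and $k\le K+1$, the following hold.

(a) If $\beta_l=0$ and $|\nu_l(i)|\le\theta_i-\eta$ for all $i<k$, then $|W_l(k)|\le C\rho$.

(b) If $|\nu_l(i)|\le\eta$ for all $i<k$, then $|W_l(k)-\Phi_k(\beta_l;\nu_l(0),\dots,\nu_l(k-1))|\le C\rho$.

*Proof.* Write $z_i=\beta_l+\nu_l(i)$, which is bounded for $i<k$. Successive floors have ratio $\rho$. Hence, if $1\le i\le k$ and the gain equals its floor at every pass before $i$, then (7) gives
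$$W_l(i)=\rho_{i-1}\big(z_{i-1}+O(\rho)\big).\tag{11}$$
In case (a), the argument of $\mathrm F$ in (4) is then below one. By induction the gain stays at its floor, and (11) proves (a).

For (b), a comparison of (7) with (10) shows that it suffices to prove $\gamma_l(i)=f_i+O(\rho)$ for $i<k$. Since $\mathrm F$ is Lipschitz, this follows from (11) up to and including the first pass $j$ at which the gain exceeds its floor.

Suppose that such a pass $j<k$ exists. Then (4) and (11) imply $|\beta_l|\ge\theta_{j-1}-2\eta$. Every $z_i$ with $i<k$ therefore has the sign of $\beta_l$, and
$$|z_i|\ge\theta_{j-1}-3\eta\ge\lambda\theta_j.$$
No cancellation occurs in (7), so $|W_l(i+1)|\ge\rho_i|z_i|\ge\lambda\rho_i\theta_i$ for $j\le i<k$. Thus $\gamma_l(i)=f_i=1$ for $j<i<k$. ∎

We also need a crude bound that is uniform over sparse vectors. Let $\|\mathbf y\|_{[s]}$ be the Euclidean norm of the $s$ entries of $\mathbf y$ of largest magnitude, and put $Q=(\ln L)^5$.

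**Lemma 2.** With probability tending to one, for all $2s$-sparse $\mathbf y$ and all $\mathbf b\in\mathbb R^N$,
$$\|\mathbf X\mathbf y\|\le\sqrt{QN}\,\|\mathbf y\|,\qquad \|\mathbf X^T\mathbf b\|_{[s]}\le\sqrt{QN}\,\|\mathbf b\|,\qquad \|\boldsymbol\Delta\mathbf y\|_{[s]}\le2Q\|\mathbf y\|.\tag{12}$$

*Proof.* We use the following result of Krahmer, Mendelson and Rauhut [13, Sec. 4]. Let $\mathbf Z$ consist of $N'$ fixed rows of an $M\times M$ circulant matrix generated by independent standard Gaussians. If
$$N'\ge Cq\max\{\ln^2q\,\ln^2M,\ \ln(1/\epsilon)\},$$
then with probability at least $1-\epsilon$ we have $\|\mathbf Z\mathbf y\|^2\le2N'\|\mathbf y\|^2$ for all $q$-sparse $\mathbf y$.

Take $q=2s$, $\epsilon=1/L$, $N'=N+\lceil C's\ln^4L\rceil$ with $C'$ large, and $M=L+sN+1+N'$. Then $\ln M=O(\ln L)$, and $\mathbf X$ is a submatrix of such a $\mathbf Z$. This gives the first bound. The second follows by duality, and the third follows from the first two. ∎

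### B. Moment Analysis on the Tapped Delay Line

In this subsection we condition on the envelope, so that $S$ and $\boldsymbol\beta$ are deterministic. All bounds are uniform in the envelope.

Take a rooted tree with at least one edge. Label its root by a column index $l$ and every other vertex $v$ by an index $j_v\in S$, allowing repetitions. Form
$$Y_l=\sum_{\mathbf j}c(l,\mathbf j)\prod_{\text{edges }\{v,v'\}}\Delta_{j_vj_{v'}},\tag{13}$$
where the coefficients $c(l,\mathbf j)$ are deterministic and bounded. A *tree sum* is a finite, possibly empty, sum of vectors of this form. The number of trees, their sizes and the coefficient bounds must not depend on $L$.

Tree sums are closed under addition, under entrywise multiplication by bounded deterministic vectors, and under entrywise products, which join two trees at their roots. Moreover, suppose that $\bar{\mathbf x}$ is deterministic with bounded entries, that $\mathbf Y$ is a tree sum, and that both vanish outside $S$. Then $\boldsymbol\Delta(\bar{\mathbf x}+\mathbf Y)$ is a tree sum, obtained by attaching a new root.

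For $B\subset S$, let $Y_l^B$ be the result of deleting every term in which a non-root label belongs to $B$.

**Lemma 3.** For every tree sum, every $l$, and every $B\subset S$ with $l\notin B$,
$$E\,Y_l^2\le C/\Lambda,\qquad E\,(Y_l-Y_l^B)^2\le C|B|/s.\tag{14}$$

*Proof.* It suffices to treat one tree with $J\ge1$ edges. Squaring (13) joins two copies at the root, giving a tree with $2J$ edges and $2J$ summed labels. For each edge $e$, with endpoint labels $i$ and $j$, substitute
$$\Delta_{ij}=\frac1N\sum_{n_e=0}^{N-1}\big[\xi(n_e-i)\xi(n_e-j)-\mathbf 1\{i=j\}\big].$$

Each bracket is centered. By Wick's formula [20], the expectation of their product is a sum over those pairings of the $4J$ Gaussian factors that never pair the two factors of one edge. A pairing contributes one if all paired factors have equal arguments, and zero otherwise. The number of pairings is bounded.

Fix a pairing. It links the edges into $\ell$ cycles of length at least two, so $\ell\le J$. Given the labels, one time index in a cycle determines all the others in that cycle. Hence at most $N^\ell$ choices of times contribute.

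Adding the equalities around a cycle cancels the times and leaves
$$\sum_{\{v,v'\}\text{ in the cycle}}\pm(j_v-j_{v'})=0,\tag{15}$$
with signs fixed by the pairing. On a tree with a fixed root label, the edge differences form a system of affine coordinates for the labels. Different cycles use disjoint sets of edges. The $\ell$ equations (15) are therefore independent, and they define an affine subspace $\mathcal V\subset\mathbb R^{2J}$ of dimension $2J-\ell$.

Some $2J-\ell$ of the labels determine a point of $\mathcal V$. Thus $\mathcal V$ contains at most $|S|^{2J-\ell}$ admissible labelings. The pairing contributes at most
$$CN^{\ell-2J}|S|^{2J-\ell}=C(|S|/N)^{2J-\ell}\le C/\Lambda,$$
which proves the first bound.

For the second bound, sum over the choice of a non-root vertex $v$ with $j_v\in B$. The point with all labels equal to $l$ lies in $\mathcal V$. If $j_v$ is constant on $\mathcal V$, it therefore equals $l\notin B$, and nothing contributes. Otherwise $j_v$ can be included among the determining labels. There are then at most $|B||S|^{2J-\ell-1}$ labelings, and the contribution is at most $C|B|/N$. ∎

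We convert these moments into tail bounds by Gaussian hypercontractivity [20, Chs. 5 and 6]. If $Z$ is a polynomial of degree at most $q$ in Gaussian variables and $EZ^2\le b^2$, then
$$(E|Z|^m)^{1/m}\le(m-1)^{q/2}b\quad(m\ge2),\qquad \Pr(|Z|>tb)\le C_q\,e^{-c_qt^{2/q}}.\tag{16}$$
By Minkowski's inequality, the same bounds hold for the Euclidean norm of a vector of such polynomials.

For a tree sum and a fixed threshold, (14) and (16) give a crossing probability of at most $Ce^{-c\Lambda^{1/q}}$. This is enough for the $s$ active taps, but not for the roughly $se^{\Lambda}$ inactive ones. The next lemma supplies the sharp bound for those.

**Lemma 4.** Let $\mathbf x=\bar{\mathbf x}+\mathbf Y$, where $\bar{\mathbf x}$ is deterministic with bounded entries, $\mathbf Y$ is a tree sum, and both vanish outside $S$. Suppose that, for fixed $\theta>0$ and $0<\epsilon<1$,
$$2\Lambda\|\bar{\mathbf x}\|^2/N\le(1-\epsilon)\theta^2.$$
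Then $s^{-1}\#\{l<L:\ l\notin S,\ |(\boldsymbol\Delta\mathbf x)_l|>\theta\}$ is negligible.

*Proof.* Put $\hat{\boldsymbol\nu}=\boldsymbol\Delta\mathbf x$, and let $q$ bound the degrees of the entries of $\mathbf x$ and $\hat{\boldsymbol\nu}$. By Lemma 3, the restrictions of $\mathbf Y$ and $\hat{\boldsymbol\nu}$ to $S$ have norm $O_P(\sqrt{s/\Lambda})$. Hence
$$\|\mathbf X\mathbf x\|^2/N=\|\mathbf x\|^2+\mathbf x^T\hat{\boldsymbol\nu}=\|\bar{\mathbf x}\|^2+O_P(s/\sqrt\Lambda).$$
Let $\mathcal E$ be the event that (12) holds and $\|\mathbf X\mathbf x\|^2/N\le\|\bar{\mathbf x}\|^2+s\Lambda^{-1/4}$. Its probability tends to one.

Fix $M>q$ so large that $Q\Lambda^{-2M}\to0$. For $l\notin S$, let
$$B_l=\{j\in S:|j-l|<N\}.$$
This set indexes the columns in $S$ that share a sample with column $l$.

*Taps with $|B_l|>s\Lambda^{-4M}$.* Since $\sum_l|B_l|\le2N|S|$, there are at most $4N\Lambda^{4M}$ of these. Each crosses $\theta$ with probability at most $Ce^{-c\Lambda^{1/q}}$. Their expected number of crossings, divided by $s$, is negligible.

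*Taps with $|B_l|\le s\Lambda^{-4M}$.* Define $x_j^{(l)}=\bar x_j+Y_j^{B_l}$ for $j\in S\setminus B_l$, and $x_j^{(l)}=0$ otherwise. Writing $\mathbf X_l$ for column $l$, we have
$$\hat\nu_l^{B_l}=(\boldsymbol\Delta\mathbf x^{(l)})_l=\mathbf X_l^T\mathbf X\mathbf x^{(l)}/N.$$
Lemma 3 gives
$$E(\hat\nu_l-\hat\nu_l^{B_l})^2\le C\Lambda^{-4M},\qquad E\|\mathbf x-\mathbf x^{(l)}\|^2\le C|B_l|+C|S||B_l|/s\le Cs\Lambda^{-4M}.$$
By (16), outside an event of probability $Ce^{-c\Lambda^{2M/q}}\le e^{-2\Lambda}$,
$$|\hat\nu_l-\hat\nu_l^{B_l}|\le\Lambda^{-M},\qquad\|\mathbf x-\mathbf x^{(l)}\|\le\sqrt s\,\Lambda^{-M}.\tag{17}$$
When $\mathcal E$ and (17) both hold, (12) gives $\|\mathbf X\mathbf x^{(l)}\|^2\le NV$. Here $V=\|\bar{\mathbf x}\|^2+o(s)$ is deterministic and does not depend on $l$.

The vector $\mathbf X\mathbf x^{(l)}$ is a function of the columns in $S\setminus B_l$, so it is independent of $\mathbf X_l$. Given this vector, $\hat\nu_l^{B_l}$ is centered Gaussian with variance $\|\mathbf X\mathbf x^{(l)}\|^2/N^2$. Therefore, for large $L$,
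$$\begin{aligned}\Pr(\mathcal E,\ |\hat\nu_l|>\theta)&\le e^{-2\Lambda}+\Pr\big(|\hat\nu_l^{B_l}|>\theta-\Lambda^{-M},\ \|\mathbf X\mathbf x^{(l)}\|^2\le NV\big)\\&\le e^{-2\Lambda}+2\exp\Big(-\frac{N(\theta-\Lambda^{-M})^2}{2V}\Big)\le3e^{-(1+\epsilon/2)\Lambda}.\end{aligned}$$
Summing over at most $L=se^\Lambda$ taps gives $3se^{-\epsilon\Lambda/2}$. Markov's inequality completes the proof. ∎

### C. Transient Behavior Analysis

Define the interference power of the taps below level $\theta$ by
$$D(\theta)=\sum_{l=0}^{L-1}P_lh_l^2\,\mathbf 1\{sP_lh_l^2<\theta^2\}.\tag{18}$$
Define also
$$\bar w_l(k)=h_l\left\{1-\prod_{i=0}^{k-2}\Big(1-\mathrm F\big[\sqrt{sP_l}\,|h_l|/\theta_i\big]\Big)\right\},\tag{19}$$
where an empty product equals one.

**Theorem 1.** Assume A1, A2 and $\theta_0\ge A\sqrt{P_+}$. Suppose that for some fixed $0<\epsilon<1$, with probability tending to one,
$$\frac{2s\Lambda}{N}\Big[\sigma_v^2+D(\lambda^5\theta_k)\Big]\le(1-\epsilon)\theta_k^2,\qquad 0\le k\le K.\tag{20}$$
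Then the algorithm (3), with the input (2), satisfies
$$\|\mathbf w(k)-\bar{\mathbf w}(k)\|^2=O_P(1/\Lambda),\qquad0\le k\le K+1.$$
Moreover, $\bar w_l(K+1)=h_l$ whenever $\sqrt{sP_l}\,|h_l|\ge\lambda^3\theta_K$.

*Proof.* The last assertion follows from the factor $i=K-1$ in (19), since $\lambda^3\theta_K=\lambda\theta_{K-1}$. It is vacuous if $K=0$.

We may restrict attention to envelopes satisfying (20). Define $\bar x_l(k)=\beta_l-\Phi_k(\beta_l;\mathbf 0)$ on $S_0$, $\bar x_l(k)=\sigma_v$ on $S_v$, and $\bar x_l(k)=0$ elsewhere. By (10),
$$\bar x_l(k)=\beta_l\prod_{i=0}^{k-2}\big(1-\mathrm F[|\beta_l|/\theta_i]\big),\qquad l\in S_0.$$
For $k\ge2$ this vanishes when $|\beta_l|\ge\lambda\theta_{k-2}=\lambda^5\theta_k$. For $k=0,1$, all taps lie below $\lambda^5\theta_k$. In either case,
$$\|\bar{\mathbf x}(k)\|^2\le s\big[\sigma_v^2+D(\lambda^5\theta_k)\big].\tag{21}$$

We prove by induction on $k$ that, for every integer $m\ge1$, there is a decomposition
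$$\boldsymbol\beta-\mathbf W(k)=\bar{\mathbf x}(k)+\mathbf Y(k)+\mathbf y(k)+\mathbf y'(k)\tag{22}$$
with the following properties:

* $\mathbf Y(k)$ is a tree sum supported on $S_0$;
* $\mathbf y(k)$ is $2s$-sparse with probability tending to one, and $\|\mathbf y(k)\|=O_P(\sqrt s\,\Lambda^{-m})$;
* $\mathbf y'(k)$ is supported on $\mathcal A$, and $\|\mathbf y'(k)\|_\infty\le C\rho$.

The trees and constants may depend on $m$. For $k=0$, take all three vectors to be zero. Now let $1\le k\le K+1$, assume the claim for all $i<k$, and fix $m$.

*Step 1: Approximation of the gradient noise.* For $i<k$, set $\hat{\boldsymbol\nu}(i)=\boldsymbol\Delta(\bar{\mathbf x}(i)+\mathbf Y(i))$, which is a tree sum. Split $\mathbf y'(i)$ into at most $L/s+1$ vectors that are $s$-sparse. Then (8) and (12) give
$$\|\boldsymbol\nu(i)-\hat{\boldsymbol\nu}(i)\|_{[s]}\le2Q\|\mathbf y(i)\|+CQ\sqrt s\,\rho L/s+\sqrt{Q/N}\,\|\mathbf r\|.$$
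The last two terms, divided by $\sqrt s$, are negligible. Since $Q\le\Lambda^{5/\kappa}$, we can use the induction hypothesis with an order of at least $m+5/\kappa$ to obtain
$$\|\boldsymbol\nu(i)-\hat{\boldsymbol\nu}(i)\|_{[s]}=O_P(\sqrt s\,\Lambda^{-m}),\qquad i<k.\tag{23}$$

*Step 2: Exceptional taps.* Choose $\eta$ as in Lemma 1, and so small that $(1-\epsilon)\theta_i^2\le(1-\epsilon/2)(\theta_i-2\eta)^2$ for all $i\le K$. Let $\mathcal B_1$ consist of

* the taps $l\in S_0$ with $|\hat\nu_l(i)|>\eta/2$ for some $i<k$, and
* the taps $l\in\mathcal A\setminus S_0$ with $|\hat\nu_l(i)|>\theta_i-2\eta$ for some $i<k$.

Then $|\mathcal B_1|/s$ is negligible. For the first group this follows from (14) and (16). For the second it follows from Lemma 4, (20) and (21).

Let $\mathcal B_2$ consist of the taps in $\mathcal A\setminus\mathcal B_1$ with $|\nu_l(i)-\hat\nu_l(i)|>\eta/2$ for some $i<k$. By (23), $|\mathcal B_2|=O_P(s\Lambda^{-2m})$. In particular, $\mathcal B=\mathcal B_1\cup\mathcal B_2$ has at most $s$ elements with probability tending to one.

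*Step 3: The new tree sum.* Let $\Pi(b;\cdot)$ be the Taylor polynomial of degree $2m$ of $\Phi_k(b;\cdot)-\Phi_k(b;\mathbf 0)$ at zero. It has no constant term, and its coefficients are bounded for bounded $b$. Hence
$$Y_l(k)=-\mathbf 1\{l\in S_0\}\,\Pi\big(\beta_l;\hat\nu_l(0),\dots,\hat\nu_l(k-1)\big)$$
defines a tree sum. The remainder $\boldsymbol\beta-\mathbf W(k)-\bar{\mathbf x}(k)-\mathbf Y(k)$ is supported on $\mathcal A$. Let $\mathbf y(k)$ be its restriction to $S_0\cup\mathcal B$, and let $\mathbf y'(k)$ be the rest. Lemma 1(a) gives the required bound on $\mathbf y'(k)$.

For $l\in S_0\setminus\mathcal B$, Lemma 1(b) and Taylor's theorem give
$$|y_l(k)|\le C\rho+C\sum_{i<k}\Big(|\nu_l(i)-\hat\nu_l(i)|+|\hat\nu_l(i)|^{2m+1}\Big).$$
By (14), (16) and (23), these entries have Euclidean norm $O_P(\sqrt s\,\Lambda^{-m})$.

For $l\in\mathcal B$, (9) gives
$$|y_l(k)|\le C\Big(1+\sum_{i<k}|\hat\nu_l(i)|\Big)^{2m}+\sum_{i<k}|\nu_l(i)-\hat\nu_l(i)|.$$
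The last sum is controlled by (23). On $\mathcal B_2$ the first term is bounded, so it contributes a norm of at most $C|\mathcal B_2|^{1/2}$. On $\mathcal B_1$ it is at most a fixed power of $\ln L$ with probability tending to one, by (16) and a union bound over $l<L$. Since $|\mathcal B_1|/s$ is negligible, this contribution is also $O_P(\sqrt s\,\Lambda^{-m})$. The induction is complete.

Finally, (22) with $m=1$ and Lemma 3 give
$$\|\boldsymbol\beta-\mathbf W(k)-\bar{\mathbf x}(k)\|^2=O_P(s/\Lambda).$$
On $\mathcal A$, the entries of this vector are $\sqrt{sP_l}\,(\bar w_l(k)-w_l(k))$, and $P_l\ge P_-$. On regular taps with $P_l=0$, both $w_l(k)$ and $\bar w_l(k)$ vanish. The irregular taps contribute at most $A^2N/T$ in expectation. ∎

### D. Behavior with White Gaussian Input

**Theorem 2.** Assume A1 and A2, let $P(n)\equiv1$, and fix $a>0$. If
$$\lim\frac{N}{s\Lambda}>2\Big(1+\frac{\sigma_v^2}{a^2}\Big),$$
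then there are constants $K,\lambda,\theta_0$ such that, for every sequence of systems satisfying A2,
$$\|\mathbf w(K+1)-\mathbf w_{opt}\|\le\Big(\sum_{l:\,|h_l|<a/\sqrt s}h_l^2\Big)^{1/2}+O_P(\Lambda^{-1/2}).$$

*Proof.* Let $x=\lim2s\Lambda/N$, so that $x(1+\sigma_v^2/a^2)<1$. Choose $\lambda>1$ with
$$x\big(\lambda^{10}+\lambda^6\sigma_v^2/a^2\big)<1.$$
Set $\theta_K=a/\lambda^3$, and take $K$ so large that $\theta_0=\lambda^{2K}\theta_K\ge A$. Since at most $s$ taps are active, $D(\theta)\le\theta^2$. This gives (20) for some $\epsilon>0$.

By Theorem 1, $\bar w_l(K+1)=h_l$ for every tap of magnitude at least $a/\sqrt s$. For the other taps, (19) gives $|\bar w_l(K+1)-h_l|\le|h_l|$. The triangle inequality completes the proof. ∎

### E. Optimum Convergence Behavior

We now choose the envelope so that, as the threshold falls, the interference falls in proportion. For $0<p\le1$, a segment is silent with probability $1-p$. Otherwise its level is
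$$P_-e^{R\zeta},\qquad P_-=\frac{\sigma_v^2R}{p\,a^2},\qquad\zeta\text{ uniform on }[0,1].\tag{24}$$
The mean level is $pP_-(e^R-1)/R=1$, as required. This is a randomized form of the exponential allocation of [9], [10].

**Theorem 3.** Assume A1, $s\to\infty$ and $\sigma_v>0$, and let $N/N^*\to\tau>p$. With the input (2), (24), there are constants $K,\lambda,\theta_0$ such that, uniformly over $\mathbf w_{opt}\in\mathcal H_L$,
$$\frac{\|\mathbf w(K+1)-\mathbf w_{opt}\|^2}{\|\mathbf w_{opt}\|^2}\longrightarrow1-p\quad\text{in probability}.$$
If $p=1$, the squared deviation is $O_P(s/N)$.

*Proof.* Put $\theta_*^2=a^2P_-=\sigma_v^2R/p$. For an active tap, write $y=sh_l^2\ge a^2$. Conditionally on the segment offset, for $\theta\ge\theta_*$,
$$E\big[yP_l\mathbf 1\{yP_l<\theta^2\}\big]=p\int_0^1yP_-e^{R\zeta}\,\mathbf 1\{yP_-e^{R\zeta}<\theta^2\}\,d\zeta\le\frac pR\max(\theta^2-yP_-,0).$$
The right side is at most $p\theta^2/R-\sigma_v^2$, whatever the value of $y\ge a^2$. The conditional mean of $D(\theta)$ is the average of these $s$ expectations.

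Given the offset, different segments contribute independently to $D(\theta)$. A segment that sets $P_l$ for $s_i$ active taps contributes at most $Cs_i/s$, and scattering gives $s_i\le\delta_Ls$. The conditional variance is thus at most $C\sum_i(s_i/s)^2\le C\delta_L$. Hence, for each fixed $\theta\ge\theta_*$,
$$\sigma_v^2+D(\theta)\le p\theta^2/R+o_P(1).\tag{25}$$

Choose $\lambda>1$ with $p\lambda^{10}<\tau$. Set $\theta_K=\theta_*/\lambda^3$, and take $K$ so large that $\theta_0\ge A\sqrt{P_-e^R}$. Since $2s\Lambda/N\to R/\tau$, (25) bounds the left side of (20) by
$$(p\lambda^{10}/\tau)\,\theta_k^2+o_P(1).$$
Theorem 1 therefore applies.

Every active tap with $P_l>0$ satisfies $\sqrt{sP_l}\,|h_l|\ge\theta_*=\lambda^3\theta_K$. Consequently $\bar w_l(K+1)=h_l\mathbf 1\{P_l>0\}$. If $p=1$, then $\bar{\mathbf w}(K+1)=\mathbf w_{opt}$, and the squared deviation is $O_P(1/\Lambda)=O_P(s/N)$. In general, the same variance bound gives
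$$\sum_lh_l^2\,\mathbf 1\{P_l=0\}=(1-p)\|\mathbf w_{opt}\|^2+o_P(1).$$
Also $\|\mathbf w_{opt}\|\ge a$. The argument applies to every sequence of systems in $\mathcal H_L$, which gives uniformity. ∎

It remains to show that no other scheme does better. Call an input *admissible* if it is generated without knowledge of the system or the noise and satisfies $E\|\mathbf U\|_F^2\le NL$. It may be deterministic, colored or nonstationary. Define the optimum normalized mean square deviation (MSD) by
$$\mathrm{MSD}^*_L(N)=\inf_{\text{admissible inputs}}\ \inf_{\hat{\mathbf w}}\ \sup_{\mathbf w_{opt}\in\mathcal H_L}\frac{E\|\hat{\mathbf w}-\mathbf w_{opt}\|^2}{\|\mathbf w_{opt}\|^2}.$$
Here $\hat{\mathbf w}$ is any function of $\mathbf d$ and the input, including any random variables used to generate the input.

**Theorem 4.** Assume A1, $s\to\infty$ and $\sigma_v>0$. If $N/N^*\to\tau\in(0,\infty)$, then
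$$\lim_{L\to\infty}\mathrm{MSD}^*_L(N)=\max(1-\tau,\,0).\tag{26}$$

*Proof.* For the upper bound, project the estimate of Theorem 3 onto the ball of radius $A$, which contains $\mathcal H_L$. This does not increase the deviation and makes it bounded. Hence $\limsup\mathrm{MSD}_L^*\le1-p$. Take $p=1$ if $\tau>1$, and let $p\uparrow\tau$ otherwise.

The lower bound is a standard channel capacity argument. Form $s$ disjoint sections, each of $L_0=\lfloor L/s\rfloor$ consecutive taps. Independently in each section, place one tap of value $\pm a/\sqrt s$, with uniformly random position and sign. Any $T$ consecutive taps meet at most $T/L_0+2\le\delta_Ls$ sections, so the system belongs to $\mathcal H_L$. Its squared norm is $a^2$.

Under this prior, distinct taps are uncorrelated and $Eh_l^2\le a^2/(sL_0)$. Every admissible input therefore satisfies
$$E\|\mathbf U\mathbf w_{opt}\|^2\le Na^2L/(sL_0).$$
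Let $I$ be the mutual information between $\mathbf w_{opt}$ and $\mathbf d$ given the input. The Gaussian law maximizes entropy at a given power, so
$$I\le\frac N2\ln\Big(1+\frac{a^2L}{sL_0\sigma_v^2}\Big)=(\tau+o(1))\,s\Lambda.\tag{27}$$

Let $I_i$ be the corresponding information for section $i$. Independence of the sections gives $\sum_iI_i\le I$. Let $\pi_i$ be the expectation of the largest posterior probability among the $2L_0$ possible values of section $i$. This is the success probability of the best guess, so Fano's inequality gives
$$\pi_i\le\frac{I_i+\ln2}{\ln(2L_0)}.$$

If $q_{l,\pm}$ are the posterior probabilities within a section, its posterior mean has squared norm
$$\frac{a^2}s\sum_l(q_{l,+}-q_{l,-})^2\le\frac{a^2}s\max_{l,\pm}q_{l,\pm}.$$
The minimum mean square error for section $i$ is thus at least $(a^2/s)(1-\pi_i)$. Summing over the sections and using (27), every estimator satisfies
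$$\frac{E\|\hat{\mathbf w}-\mathbf w_{opt}\|^2}{a^2}\ge1-\frac{I+s\ln2}{s\ln(2L_0)}\ge1-\tau-o(1).$$
The worst case over $\mathcal H_L$ is at least this average. ∎

## IV. Numerical Values and Discussion

Table II evaluates the constants of Theorems 2 and 3. These are values of the formulas and are not simulation results. The Gaussian column is a sufficient condition, while the log-uniform column is the exact limit for $\mathcal H_L$.

**Table II.** Number of output samples in units of $s\ln(L/s)$.

| $a^2/\sigma_v^2$ | White Gaussian input | Log-uniform levels | Ratio |
|---|---|---|---|
| 0 dB | 4.000 | 2.885 | 1.39 |
| 10 dB | 2.200 | 0.834 | 2.64 |
| 20 dB | 2.020 | 0.433 | 4.66 |
| 30 dB | 2.002 | 0.289 | 6.92 |

Both inputs have the identity as their correlation matrix. The improvement comes from the order in which taps are acquired. Taps that see loud input are found first, and cancelling them exposes the taps that see quieter input.

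A single input, (24) with $p=1$, serves every $\tau>1$. For $\tau\le1$ the input is tuned to $\tau$, so (26) describes the best performance at each sample size separately. Condition (20) only becomes easier if the actual noise is below the design value. In the absence of noise we may therefore design for an arbitrarily large $R$. Any fixed positive multiple of $s\ln(L/s)$ samples then gives vanishing deviation for scattered systems.

The limit (26) also holds for the average MSD when the support is uniformly random and the active taps are $\pm a/\sqrt s$ with independent equiprobable signs. The upper bound applies because such systems are scattered with probability tending to one. For the lower bound, permute the taps uniformly at random before forming the sections, and reveal the permutation to the estimator. The information bound did not require the sections to be intervals.

The results have several limitations. They are asymptotic, and the error bound in Theorem 1 decays only as $1/\ln(L/s)$. The filter uses the envelope and the values of $s$, $a$, $A$ and $\sigma_v$. Its floors were chosen for the proof and not for a short word length. It is a block algorithm with data reuse, close in operation to stagewise thresholding [21], and nothing is claimed for the single-pass gain rules listed in [4]. For clustered supports, Theorems 1 and 2 apply, but we have not shown that $N^*$ samples suffice.

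## V. Conclusions

For scattered sparse systems of bounded dynamic range in white Gaussian noise, under A1 and with $s\to\infty$, the optimum normalized MSD on a tapped delay line falls linearly with the number of output samples. It reaches zero at $2s\ln(L/s)/\ln(1+a^2/\sigma_v^2)$. A block Pt-LMS algorithm with a power-modulated white input approaches this limit in $O(L\log L)$ operations. Its convergence was established with the shift structure of the regressors and the data dependence of the gain matrix fully retained.
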